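# NEAR-LINEAR TIME APPROXIMATIONS OF COMMON NEIGHBOR MOMENTS UP TO ORDER 4 + 2√2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $c(u,v)$ be the number of common neighbors (CN) of two distinct vertices in a graph with $m$ edges, and let $F_p=\sum c(u,v)^p$. For every fixed real $p\ge2$, we give a randomized algorithm that approximates $F_p$ within a factor $1\pm\epsilon$ in time $\tilde O(m+m^{e_p})$, where $e_p=\frac{4(p-1)(p-2)}{p(3p-4)}<\frac43$. This is near-linear on every graph for $2\le p\le4+2\sqrt2\approx6.83$. The published near-linear methods we know of stop at $p=2$.

The same sampling strategy estimates the CN of all pairs, with error $\epsilon\max\{c(u,v),\eta F_p^{1/p}\}$, in time $\tilde O(m+\eta^{-p}+m^{e_p}\eta^{-(5p-6)/(3p-4)})$. Whenever the last term polynomially exceeds the others, we prove that it is optimal up to logarithmic factors among *bucketing schemes*. This restricted class contains vertex sampling, MinHash and our own strategy. We also obtain near-linear time entrywise estimates, for $2\le p\le5$, for products of nonnegative matrices with polynomially bounded integer entries.

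Keywords: Common neighbors. Frequency moments. Randomized algorithm. Lower bound.

## 1 INTRODUCTION

Two vertices $u$ and $v$ of a graph have $c(u,v)=|N(u)\cap N(v)|$ *common neighbors*. Structural equivalence, cosine similarity and other network measures are built on this count (Newman, 2010). A graph with $m$ edges can have order $m^2$ nonzero counts, so for a large network one asks only for the large counts and for statistics of the rest.

Ribeiro (2025) estimates all counts by sampling vertices, edges or wedges. His wedge algorithm takes linear time and has error $\epsilon|W|$, where $|W|=\sum c(u,v)$ is the number of wedges. The value of such a guarantee depends on the normalizer. The real networks in his experiments have $|W|>10^8$ and maximum degree below $4\cdot10^4$, so the permitted error exceeds every count. He also reports that his unnormalized algorithms are either slow or inaccurate on those networks, and proposes looking for other structures to sample.

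We ask how small the normalizer can be made without giving up near-linear time. The number $|W|$ is the $\ell_1$ norm of the vector of counts. The norms $\|c\|_p=F_p^{1/p}$ decrease with $p$ towards the largest count, so a larger $p$ gives a stronger guarantee. For example, if $10^9$ pairs have one common neighbor each, the norm is $10^9$ for $p=1$, about $31{,}600$ for $p=2$, and about $21$ for $p=4+2\sqrt2$.

### 1.1 OUR RESULTS

Fix a real $p\ge2$ and put

$$e_p=\frac{4(p-1)(p-2)}{p(3p-4)},\qquad b_p=\frac{5p-6}{3p-4}.$$

The inequality $e_p\le1$ is equivalent to $p^2-8p+8\le0$, so it holds exactly when $p\le4+2\sqrt2$. Our algorithms succeed with probability at least $1-\delta$. The notation $\tilde O$ hides factors polynomial in $\log m$, $1/\epsilon$ and $\log(1/\delta)$. These factors, and all constants, may depend on $p$.

First, we estimate the counts of all pairs simultaneously, with error $\epsilon\max\{c(u,v),\eta\|c\|_p\}$, in time

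$$\tilde O\big(m+\eta^{-p}+m^{e_p}\eta^{-b_p}\big)\tag{1.1}$$

(Theorem 3). The algorithm does not need to know the norm. Table 1.1 lists some cases that take near-linear time.

| $p$ | $2$ | $3$ | $4$ | $6$ | $4+2\sqrt2$ |
|---|---|---|---|---|---|
| $\eta$ | $m^{-1/2}$ | $m^{-7/27}$ | $m^{-1/7}$ | $m^{-1/36}$ | any constant |

Table 1.1: Values of $\eta$ for which (1.1) is $\tilde O(m)$.

A variant handles any product of nonnegative matrices with polynomially bounded integer entries, in near-linear time, for $2\le p\le5$ (Theorem 4).

Second, we approximate the moment $F_p$ within a factor $1\pm\epsilon$ in time $\tilde O(m+m^{e_p})$ (Theorem 5). Thus the moments of order $2\le p\le4+2\sqrt2$ take near-linear time, with no assumption on the graph.

Third, we show that (1.1) cannot be improved by choosing a different rule for placing vertices in buckets according to their neighborhoods. Its first term pays for reading the input, and its second is the worst-case output size when $\eta^{-p}\le m^2$. Whenever the third term polynomially exceeds both, every bucketing scheme must pay it, up to logarithmic factors (Theorem 6). In this model, $4+2\sqrt2$ is therefore the exact limit of near-linear time for finding the large counts. The lower bound does not apply to arbitrary algorithms.

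### 1.2 RELATED WORK

Cohen and Lewis (1999) introduced wedge sampling for nonnegative matrix products, which gives the guarantee for $p=1$. Diamond sampling (Ballard et al., 2015) draws pairs in proportion to their squared counts, at a cost governed by the number of paths of length three. Compressed matrix multiplication (Pagh, 2013) gives entrywise error $\epsilon$ times the Frobenius norm of the product in near-linear time. Bringmann et al. (2026) study the related $\ell_\infty/\ell_2$ guarantee for sparse products.

Linear sketches (Indyk, 2006) estimate the entrywise $\ell_p$ norm of a product for $p\le2$; see Woodruff and Zhang (2018). For $p>2$, sketches of general vectors need polynomial size (Bar-Yossef et al., 2004). Sums of kernel matrices can be estimated quickly by using the diagonal as a lower bound (Backurs et al., 2021). That approach is unavailable here, since $F_p$ excludes the diagonal and can be far smaller than it.

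Our algorithm combines known ideas. Bucketing sets by tuples of sampled elements is the Chosen Path method (Christiani and Pagh, 2017). Choosing between direct comparison and further bucketing appears in Christiani et al. (2018) and Deng et al. (2018). Degree-based rules of this kind go back to work on short cycles (Chiba and Nishizeki, 1985; Alon et al., 1997). Section 4 uses the level sets of Indyk and Woodruff (2005) and the random colorings of Pagh and Tsourakakis (2012). Our contribution is an analysis in terms of $F_p$ that is tight for bucketing schemes. It uses the fact that, in a graph, the bucket sizes are themselves bounded by CN counts.

The model of Section 5 is adapted from the list-of-points model of Andoni et al. (2017). Ahle and Knudsen (2020) prove lower bounds for set similarity search in that model by analysis on the biased cube. We work on the same space and treat the first Fourier level separately from the higher ones.

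## 2 PRELIMINARIES

### 2.1 GRAPH THEORY

Let $G=(V,E)$ be a simple undirected graph with $m$ edges, at least one wedge (a path of length two) and no isolated vertices. The degree of $v$ is $d_v$. A *pair* is an unordered pair of distinct vertices, so there are at most $2m^2$ pairs.

**Definition 1.** *The $p$-th* CN moment *is $F_p=\sum_{\{u,v\}}c(u,v)^p$, summed over all pairs, and $\|c\|_p=F_p^{1/p}$.*

**Definition 2.** *An estimate $\hat c(u,v)$ is* $(t,\epsilon)$-accurate *if $|\hat c(u,v)-c(u,v)|\le\epsilon\max\{c(u,v),t\}$.*

Throughout, $0<\epsilon,\delta\le1/2$ and $0<\eta\le1$. Estimates are returned as a list, and pairs outside the list have estimate zero.

Counting wedges by their centers, and using that the counts are integers, gives

$$\sum_v d_v^2=2F_1+2m,\qquad F_1\le F_2\le F_p.\tag{2.1}$$

### 2.2 INEQUALITIES

By Hölder's inequality, for every set $P$ of pairs and $1\le r\le p$,

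$$\sum_{\{u,v\}\in P}c(u,v)^r\le\|c\|_p^r\,|P|^{1-r/p}.\tag{2.2}$$

If $Y$ is a sum of independent indicators with mean $\nu\le M$, the Chernoff bounds give

$$\Pr(|Y-\nu|>\epsilon M)\le2e^{-\epsilon^2M/3},\qquad\Pr(Y\le\nu/2)\le e^{-\nu/8}.\tag{2.3}$$

We also use the standard moment bound $\mathbb E\,Y^p=O(\nu+\nu^p)$.

Two weights occur in the analysis:

$$a=\frac{(p-2)(3p-2)}{p(3p-4)}=1-\frac{4(p-1)}{p(3p-4)},\qquad a'=\frac{p-2}{p-1}.$$

Since $4(p-1)^2-p(3p-4)=(p-2)^2\ge0$, we have $0\le a\le a'<1$.

**Proposition 1.** *If $X,Y>0$ and $a\le s\le1$, then $\min\{Y,X^sY^{1-s}\}\le X^aY^{1-a}$.*

*Proof.* If $Y\le X$, then $Y\le X^aY^{1-a}$. Otherwise $X^sY^{1-s}$ decreases with $s$. □

## 3 NORMALIZED ESTIMATES

Vertex sampling draws a vertex $w$ and increments the estimate of every pair in $N(w)$. Much of this work can go to pairs with small counts. We use a second sample to skip such pairs while leaving the estimates of large counts unchanged.

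### 3.1 ALGORITHM

Algorithm 1 colors the vertices at random with $h$ colors and considers only *monochromatic* pairs, whose two vertices have the same color. To estimate all pairs we take $h=1$. Larger values, always polynomial in $m$, are used in Section 4.

**Algorithm 1:** TwoSampleCN$(G,t,\epsilon,\delta,h)$

**input:** Graph $G$, threshold $t>0$, accuracy $\epsilon$, confidence $1-\delta$, number of colors $h$
**output:** Estimates $\hat c(u,v)$ for the monochromatic pairs

1. Set $\lambda\leftarrow8\epsilon^{-2}\ln(6m^2/\delta)$ and $q\leftarrow\lambda/t$. Color the vertices independently and uniformly.
2. If $q\ge1$, enumerate the wedges whose ends have equal colors and return the exact counts.
3. Draw independent sets $S_1,S_2\subseteq V$, each containing every vertex independently with probability $q$. Compute all lists $N(v)\cap S_2$.
4. For each $w\in S_1$, start with an empty list $L_w$ and empty buckets, and do the following.
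   - (a) For each $v\in N(w)$ with $d_w/h\le qd_v$, add to $L_w$ all monochromatic pairs $\{u,v\}$ with $u\in N(w)$.
   - (b) Insert each other $v\in N(w)$ into bucket $(w',\text{color of }v)$, for every $w'\in(N(v)\cap S_2)\setminus\{w\}$.
   - (c) Add to $L_w$ all pairs that share a bucket.
   - (d) Increase $\hat c(u,v)$ by $1/q$ for each distinct pair in $L_w$.
5. Return the nonzero estimates.

**Theorem 1.** *For every coloring, with probability at least $1-\delta$, Algorithm 1 is $(t,\epsilon)$-accurate on all monochromatic pairs.*

*Proof.* Assume $q<1$. Fix a monochromatic pair, let $C$ be its common neighborhood, and put $c=|C|$ and $X=|C\cap S_1|/q$. We always have $0\le\hat c\le X$. By (2.3) with $M=q\max\{c,t\}\ge\lambda$, the value $X$ is $(t,\epsilon)$-accurate except with probability at most $\delta/(3m^2)$.

If $c<\epsilon t$ and $X$ is accurate, then $c-\epsilon t<0\le\hat c\le c+\epsilon t$, as required.

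If $c\ge\epsilon t$, then $qc\ge\epsilon\lambda$. By (2.3), $|C\cap S_2|\ge2$ except with probability at most $\delta/(6m^2)$. Suppose this holds, and take any $w\in C\cap S_1$. Either step (a) lists the pair, or both vertices enter the bucket of some $w'\in(C\cap S_2)\setminus\{w\}$ and step (c) lists it. Hence $\hat c=X$.

A union bound over at most $2m^2$ pairs completes the proof. □

### 3.2 RUNNING TIME

Suppose that $q<1$. For an ordered pair $w\ne w'$, let $s(w,w')$ be the number of $v\in N(w)\cap N(w')$ with $d_w/h>qd_v$. Define

$$A=q\sum_w\sum_{v\in N(w)}\min\{d_w/h,\;qd_v\},\qquad D=\frac{q^2}{h}\sum_{w\ne w'}s(w,w')^2.$$

In expectation, steps (a) and (b) make at most $A$ insertions and step (c) makes at most $D$. Using search trees for the color groups, buckets and lists, the expected running time is $O((m+A+D)\log m)$.

We bound $A$ and $D$ in terms of

$$K=q^pF_p,\qquad\Phi=q^2F_p=Kq^{2-p},\qquad H=\left(\frac{(qm)^{4(p-1)}K}{h^p}\right)^{1/(3p-2)}.$$

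**Proposition 2.** *If $q<1$, then*

*(i) $A\le2m+2\Phi$ and $A\le2m+2qF_p/h$;*

*(ii) $A=O((qm+H)\log m)$;*

*(iii) $hD\le2\min\{\Phi,\;A^{a'}\Phi^{1-a'}\}$.*

*Proof.* The two terms of the minimum give $A\le q^2\sum_vd_v^2$ and $A\le(q/h)\sum_wd_w^2$. Part (i) follows from (2.1).

For (ii), let $y$ be a power of two and $V_y=\{v:y\le d_v<2y\}$. Then $|V_y|\le2m/y$. Put $n_w=|N(w)\cap V_y|$. The vertices $v\in V_y$ contribute at most

$$q\sum_wn_w\min\{d_w/h,\;2qy\}$$

to $A$. The terms with $n_w\le1$ total at most $2qm$. Let $A_y$ be the total of the remaining terms. Since $\sum_wn_w\le2m$,

$$A_y\le4(qm)^2\,\frac ym.\tag{3.1}$$

Next, (2.2) gives

$$\sum_{w:\,n_w\ge2}n_w^2\le4\sum_w\binom{n_w}2=4\sum_{\{u,v\}\subseteq V_y}c(u,v)\le16\,\|c\|_p\Big(\frac my\Big)^{2-2/p}.$$

Bound the minimum by the geometric mean $\sqrt{2qyd_w/h}$ and apply the Cauchy–Schwarz inequality. With $\sum_wd_w=2m$ and $q\|c\|_p=K^{1/p}$, this yields

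$$A_y\le q\sqrt{\frac{2qy}h}\,\sqrt{2m}\,\Big(\sum_{w:\,n_w\ge2}n_w^2\Big)^{1/2}\le8qm\Big(\frac{K^{1/p}}h\Big)^{1/2}\Big(\frac my\Big)^{\frac{p-2}{2p}}.\tag{3.2}$$

Take the geometric mean of (3.1) and (3.2) with weights $\frac{p-2}{3p-2}$ and $\frac{2p}{3p-2}$. The powers of $y/m$ cancel, leaving $A_y\le8H$. There are $O(\log m)$ values of $y$, which proves (ii).

For (iii), the definition of $s$ gives $q^2\sum s(w,w')\le A$. Moreover, $s(w,w')\le c(w,w')$, so

$$q^2\sum s(w,w')^2\le q^2\sum s(w,w')^p\le2\Phi.$$

This is the first bound. The second follows from Hölder's inequality in the form $\sum s^2\le(\sum s)^{a'}(\sum s^p)^{1-a'}$, which holds because $a'+p(1-a')=2$. □

**Theorem 2.** *Let $Z=m^{e_p}K^{b_p/p}h^{-(p-2)/(3p-4)}$. If $q<1$, then*

$$A=O((m+Z)\log m),\qquad D=O\Big(\frac{m+K+Z}h\log m\Big).$$

*If $q\ge1$, Algorithm 1 has expected running time $O((m+K/h)\log m)$.*

*Proof.* If $q\ge1$, the expected number of enumerated wedges is $F_1/h\le F_p/h\le K/h$.

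Let $q<1$. In the product $H^a\Phi^{1-a}$, the first factor contributes $q^{e_p}$ and the second contributes $q^{-e_p}$. Collecting the remaining powers gives

$$H^a\Phi^{1-a}=Z.$$

Proposition 1 with $s=1$ shows that $\min\{\Phi,H\}\le Z$. The bound on $A$ now follows from parts (i) and (ii) of Proposition 2.

Substituting (ii) into (iii) gives

$$hD=O(\log m)\cdot\Big((qm)^{a'}\Phi^{1-a'}+\min\{\Phi,H^{a'}\Phi^{1-a'}\}\Big).$$

The first summand equals $m^{a'}K^{1-a'}\le m+K$. The second is at most $Z$, by Proposition 1 with $s=a'$. □

### 3.3 CHOICE OF THE THRESHOLD

**Theorem 3.** *Fix $p\ge2$. Given $G,\eta,\epsilon,\delta$, one can compute in time $\tilde O(m+\eta^{-p}+m^{e_p}\eta^{-b_p})$ estimates such that*

$$\Pr\Big(\forall u\ne v,\ |\hat c(u,v)-c(u,v)|\le\epsilon\max\{c(u,v),\eta\|c\|_p\}\Big)\ge1-\delta.$$

*Proof.* Take $h=1$. If $t\ge\eta\|c\|_p/2$, then $K\le(2\lambda/\eta)^p$. Theorem 2 then bounds the expected running time of Algorithm 1 by a quantity $B$ of the stated order.

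Try the powers of two $t=1,2,4,\dots$ up to $2m^2$ in increasing order. For each, make $\lceil\lg(2/\delta)\rceil$ independent runs, and stop each run after time $2B$. Return the output of the first run that finishes. Set the confidence parameter of the runs so that, with probability at least $1-\delta/2$, all of them would be accurate if allowed to finish.

Suppose $\eta\|c\|_p\ge1$. Since $\|c\|_p\le F_1\le m^2$, some tried value lies in $(\eta\|c\|_p/2,\eta\|c\|_p]$. By Markov's inequality, a run with that value finishes with probability at least $1-\delta/2$. The returned run then has $t\le\eta\|c\|_p$.

If $\eta\|c\|_p<1$, the run with $t=1$ finishes in time and is exact. □

The term $\eta^{-p}$ is necessary when $\eta^{-p}\le m^2$. In a star with $\ell$ leaves, where $\binom\ell2\le\eta^{-p}$, every pair of leaves must receive a nonzero estimate.

### 3.4 NONNEGATIVE MATRIX PRODUCTS

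For a general product, the norm of the output no longer controls the bucket sizes. A smaller range of $p$ remains available.

**Theorem 4.** *Fix $2\le p\le5$. Let $X$ and $Y$ be nonnegative integer matrices with $m$ nonzero entries in total, each at most $m^{O(1)}$. Let $\|XY\|_p$ be the entrywise norm, and put $\eta=m^{-(5-p)/(4p)}$. In time $\tilde O(m)$ one can compute estimates that are $(\eta\|XY\|_p,\epsilon)$-accurate for all entries of $XY$, with probability at least $1-\delta$.*

*Proof.* The search of Theorem 3 applies, over a polynomial range of $t$. It therefore suffices to achieve $(t,\epsilon)$-accuracy for every given $t$, with exact output at $t=1$, and expected time $\tilde O(m)$ when $t\ge\eta\|XY\|_p/2$.

Suppose first that the entries are $0$ or $1$. View the rows of $X$ and the columns of $Y$ as vertices adjacent to inner indices $w$. Let $c$ and $F_p$ refer to row–column pairs only. Then $K=q^pF_p=\tilde O(m^{(5-p)/4})$. If $q\ge1$, exact enumeration takes time $\tilde O(m+K)$.

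Otherwise, delete the rows and columns of degree below $1/q$. Their entries are below $\epsilon t$, so zero is an accurate estimate. At most $qm$ rows and columns remain.

Run Algorithm 1 with $h=1$, listing only row–column pairs. In the test for $v$, replace $d_w$ by the number of neighbors of $w$ on the side opposite to $v$. The proof of Theorem 1 is unchanged. The expected time is $\tilde O(m+A+q^2F_2)$, where $A$ is defined with the same replacement and $F_2$ runs over the remaining pairs.

If $q\ge m^{-1/4}$, then $A\le2qF_1$, and so $A+q^2F_2\le3Kq^{1-p}=\tilde O(m)$.

If $q<m^{-1/4}$, the vertices of degree at most $q^{-2}$ contribute at most $m$ to $A$. There are at most $q^2m$ other vertices, and they lie in at most $q^3m^2\le m^{5/4}$ pairs. By (2.2), their contribution is at most $2K^{1/p}m^{5(p-1)/(4p)}=\tilde O(m)$. At most $(qm)^2\le m^{3/2}$ pairs remain in all, so (2.2) also gives $q^2F_2\le K^{2/p}m^{3(p-2)/(2p)}=\tilde O(m)$.

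For general entries, use binary expansions of length $\ell=O(\log m)$ to write $XY=\sum_{i,j}2^{i+j}X_iY_j$. Nonnegativity gives $2^{i+j}\|X_iY_j\|_p\le\|XY\|_p$. We may therefore estimate each $X_iY_j$ with threshold $t/2^{i+j}$, accuracy $\epsilon/\ell^2$ and failure probability $\delta/\ell^2$, and add the weighted results. □

## 4 MOMENT ESTIMATION

A moment may be dominated by many pairs with small counts. We estimate their contribution from the pairs that are monochromatic under a random coloring. The following proposition shows that this remains within the time budget.

**Proposition 3.** *If $K\le\Lambda h$ with $\Lambda\ge1$, then Algorithm 1 has expected running time $O(\Lambda(m+m^{e_p})\log^2m)$.*

*Proof.* The case $q\ge1$ is covered by Theorem 2, so let $q<1$. We have $b_p\le p$, because $p(3p-4)-(5p-6)=3(p-1)(p-2)\ge0$. Hence $Z/h\le\Lambda m^{e_p}$, and Theorem 2 gives the required bound on $D$. It remains to bound $A$.

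If $p\ge6$, then

$$Z\le\Lambda\,m^{e_p}\,h^{-\frac{(p-1)(p-6)}{p(3p-4)}}\le\Lambda m^{e_p},$$

and Theorem 2 applies again.

Let $p<6$. If $q\ge m^{-1/(p-1)}$, Proposition 2(i) gives $A\le2m+2q^{1-p}K/h\le4\Lambda m$. Otherwise $qm\le m^{(p-2)/(p-1)}$, so $H\le\Lambda m^{4(p-2)/(3p-2)}\le\Lambda m$, and Proposition 2(ii) completes the proof. □

Put $\theta_0=(2m)^{p+2}\ge F_p$ and $I=\lceil\lg\theta_0\rceil$. Algorithm 2 receives a guess $\theta\le\theta_0$ for the moment.

**Algorithm 2:** MomentCN$(G,p,\epsilon,\theta)$

**input:** Graph $G$, order $p$, accuracy $\epsilon$, guess $\theta$
**output:** Estimate $\hat F$ of $F_p$

1. Set $k\leftarrow32/\epsilon^2$, $\hat F\leftarrow0$, and $t_i\leftarrow(\theta/(k2^i))^{1/p}$ for $0\le i\le I$.
2. For $i=0,\dots,I$, do the following.
   - (a) Run Algorithm 1 with threshold $t_i$, accuracy $1/4$, failure probability $1/(100(I+1))$ and $h=2^i$.
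   - (b) Compute $c(u,v)$ exactly for each pair with $\hat c(u,v)\ge3t_i/4$.
   - (c) For each such pair, add $2^ic(u,v)^p$ to $\hat F$ if $i$ is the least index with $c(u,v)\ge t_i$.
3. Return $\hat F$.

**Theorem 5.** *Fix $p\ge2$. Given $G,\epsilon,\delta$, one can compute $\hat F$ with $\Pr(|\hat F-F_p|\le\epsilon F_p)\ge1-\delta$ in time $\tilde O(m+m^{e_p})$. For $p\le4+2\sqrt2$, the time is $\tilde O(m)$.*

*Proof.* We first analyze Algorithm 2 for a guess $\theta\ge F_p/8$. The *level* of a pair with positive count is the least $i$ with $c(u,v)\ge t_i$. It exists because $t_I\le1$.

Let $F^*$ be the sum, over all $i$, of $2^ic(u,v)^p$ over the pairs of level $i$ that are monochromatic in round $i$. Then $\mathbb E F^*=F_p$. Two distinct pairs share at most one vertex, so their contributions are independent. Pairs of level $0$ are always counted. A pair of level $i\ge1$ satisfies $2^ic(u,v)^p<2\theta/k$. Therefore

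$$\operatorname{Var}F^*\le\frac{2\theta F_p}k\le\frac{\epsilon^2}{16}\max\{\theta,F_p\}^2.$$

With probability at least $99/100$, all calls to Algorithm 1 are accurate. In that event, step (b) examines every monochromatic pair with $c\ge t_i$, so $\hat F=F^*$. It also examines only monochromatic pairs with $c\ge t_i/2$. The expected number of these in round $i$ is at most

$$\frac{F_p}{2^i(t_i/2)^p}=\frac{2^pkF_p}\theta\le2^{p+3}k,$$

and each takes $O(m)$ time. In each call to Algorithm 1 we have $K/h=\lambda^pkF_p/\theta\le8\lambda^pk$, so Proposition 3 applies.

Stop Algorithm 2 after a sufficiently large time $\tilde O(m+m^{e_p})$, returning zero if it has not finished. By the inequalities of Markov and Chebyshev, with probability at least $3/4$ its output satisfies

$$|\hat F-F_p|\le\epsilon\max\{\theta,F_p\}.\tag{4.1}$$

Now try $\theta=\theta_0,\theta_0/2,\dots$ while $\theta\ge1/8$. For each guess, take the median of $O(\log(I/\delta))$ independent runs. Return the first median that is at least $2\theta$. With probability at least $1-\delta$, the medians satisfy (4.1) for all guesses $\theta\ge F_p/8$.

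In that event, the search stops no later than the guess in $(F_p/8,F_p/4]$. It cannot stop at a guess $\theta>F_p$, since (4.1) would give $\hat F<2\theta$. Thus $\theta\le F_p$ when it stops, and (4.1) is the desired bound. □

## 5 OPTIMALITY OF THE TRADE-OFF

### 5.1 BUCKETING SCHEMES

**Definition 3.** *A* test *consists of two functions $f,g:V\times2^V\to\{0,1\}$. On a graph, it forms the buckets $P=\{v:f(v,N(v))=1\}$ and $Q=\{v:g(v,N(v))=1\}$. It* covers *the pairs with one vertex in $P$ and the other in $Q$, and it costs $|P|+|Q|+|P||Q|$.*

*A* bucketing scheme *receives $V$, the parameters $m,p,\eta,t$, and an estimate of every degree that is correct within a factor of two. From these and its own random bits, it chooses a finite family of tests. Its cost is the sum of their costs.*

The functions may be arbitrarily complicated, and evaluating them is free. Vertex sampling, MinHash (Broder, 1997), Chosen Path with fixed depth and other data-independent locality-sensitive filters are bucketing schemes. A method that gives estimate zero to the pairs it never compares must cover each pair with $c(u,v)\ge t$ in order to be $(t,\epsilon)$-accurate.

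Algorithm 1 with $h=1$ is also a bucketing scheme. It has one test for each $w\in S_1$, and one for each $(w,w')\in S_1\times S_2$ with $w\ne w'$. When $q\ge1$, it has one test for each vertex. Using estimated degrees in step (a) preserves Theorem 1 and replaces $A$ by at most $4A$ in the cost analysis.

**Theorem 6.** *Fix $p>2$ and $0\le\kappa<4/3$, and suppose that $z=e_p+\kappa b_p/p>1$. Let $\eta=m^{-\kappa/p}/5$. Suppose that a bucketing scheme has the following property. For every graph with at most $2m$ edges, all valid degree estimates, every $t\ge\eta\|c\|_p$ and every pair with $c(u,v)\ge t$, with probability at least $2/3$ it covers that pair and costs at most $B$. Then*

$$B=\Omega\Big(\frac{m^z}{\log^4m}\Big)=\Omega\Big(\frac{m^{e_p}\eta^{-b_p}}{\log^4m}\Big).$$

The conditions $z>1$ and $\kappa<4/3$ say exactly that the third term of (1.1) polynomially exceeds the other two. For $\kappa=0$, the theorem shows that covering a pair with $c(u,v)\ge\|c\|_p/5$ requires polynomially more than linear cost whenever $p>4+2\sqrt2$.

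### 5.2 CORRELATED NEIGHBORHOODS

Let $0<\pi\le1/2$ and $0\le\rho\le1$. A *$\pi$-random* set $S\subseteq\{1,\dots,R\}$ contains each element independently with probability $\pi$. A *$\rho$-copy* $S'$ of $S$ is formed by treating each element independently: its membership is copied from $S$ with probability $\rho$ and drawn afresh otherwise. The distribution of $(S,S')$ is symmetric.

The next bound follows from the standard level-one argument on the biased cube (O'Donnell, 2014). We include the proof.

**Proposition 4.** *Let $f$ and $g$ take values in $[0,1]$ and have means $x,y>0$ on $\pi$-random sets. With $\gamma=\sqrt{xy}$,*

$$\mathbb E\,f(S)g(S')\le\gamma^2+\frac\rho\pi\,\gamma^2\ln\frac1\gamma+\rho^2\gamma.$$

*Proof.* The products of distinct variables $\chi_w=(\mathbb 1_{w\in S}-\pi)/\sqrt{\pi(1-\pi)}$ form an orthonormal basis. Let $f_r$ and $g_r$ be the parts of degree $r$ in this basis. Then

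$$\mathbb E\,f(S)g(S')=\sum_r\rho^r\langle f_r,g_r\rangle.$$

The term $r=0$ equals $\gamma^2$. The terms $r\ge2$ total at most $\rho^2\|f\|_2\|g\|_2\le\rho^2\gamma$.

If $f_1\ne0$, put $L=f_1/\|f_1\|_2$. For $s>0$, Hoeffding's lemma gives $\mathbb Ee^{sL}\le e^{s^2/(4\pi)}$. Jensen's inequality for the probability density $f/x$ gives

$$\exp(s\|f_1\|_2/x)\le\mathbb E[fe^{sL}]/x\le e^{s^2/(4\pi)}/x.$$

Optimizing over $s$ yields $\|f_1\|_2\le x\sqrt{\ln(1/x)/\pi}$, and similarly for $g$. Since $\sqrt{\ln(1/x)\ln(1/y)}\le\ln(1/\gamma)$, this bounds the term $r=1$. □

### 5.3 THE HARD GRAPHS

Under the assumptions of Theorem 6, define

$$\tau=\frac{z-\kappa}{p-2}=\frac{(p-1)(4-3\kappa)}{p(3p-4)}>0.$$

In the rest of this section, we use the parameters

$$Z=m^z,\quad T=m^\tau,\quad\mu=T^{1/(p-1)},\quad n=\sqrt{ZT/\mu},\quad d=\frac mn,$$

$$\pi=\frac\mu d,\quad R=\frac d\pi,\quad t=T\ln m,\quad\rho=\frac{2t}d.$$

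Substitution gives $3z+\tau(5p-6)/(p-1)=4$, which is equivalent to $m^2=nZT^2$. Consequently,

$$n^2\mu=ZT,\qquad n^2\mu^p=nd^2=ZT^2=m^\kappa T^p,\qquad n\pi=\frac{ZT}m\ge T,\qquad n\pi^2=\frac\mu T\le1.\tag{5.1}$$

Since $T^{p-2}\le Z$, we have $Z\le n^2\le Z^{p/(p-1)}$. As $p>2$, the ratio $(d/T)^2=Z/n$ grows polynomially in $m$. Thus $\pi$ and $\rho$ tend to zero. Rounding $n$ and $R$ to integers changes all estimates by factors $1+o(1)$, which we suppress.

Construct a bipartite graph with $n$ left and $R$ right vertices. Choose an ordered pair $(u^*,v^*)$ of distinct left vertices uniformly at random. Give all left vertices other than $v^*$ independent $\pi$-random neighborhoods. Let $N(v^*)$ be a $\rho$-copy of $N(u^*)$.

**Proposition 5.** *With probability $1-o(1)$, the graph has at most $2m$ edges, the values $d$ on the left and $n\pi$ on the right are valid degree est, and $c(u^*,v^*)\ge t\ge\eta\|c\|_p$.*

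*Proof.* Each left degree is binomial with mean $d\ge T$. Each right degree differs by at most one from a binomial variable with mean $n\pi\ge T$. The claims about degrees and edges follow from (2.3).

The count $c(u^*,v^*)$ is binomial with mean $R(\rho\pi+(1-\rho)\pi^2)=(2+o(1))t$. It therefore lies in $[t,4t]$ with probability $1-o(1)$.

Every other left pair has a binomial count with mean $R\pi^2=\mu\ge1$. These pairs contribute $O(n^2\mu^p)$ to $\mathbb EF_p$.

The count of a right pair is the sum of a binomial variable with mean $(n-1)\pi^2\le1$ and an indicator with mean $\pi^2$. Its $p$-th moment is $O(n\pi^2)$, so the right pairs contribute $O(R^2n\pi^2)=O(nd^2)$. Pairs on opposite sides have count zero.

By (5.1) and Markov's inequality, the pairs other than $\{u^*,v^*\}$ contribute at most $m^\kappa t^p$ with probability $1-o(1)$. Hence $\|c\|_p\le4t+m^{\kappa/p}t\le t/\eta$. □

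### 5.4 PROOF OF THEOREM 6

We may assume $B\le Z\le n^2$. Give the scheme the degree estimates of Proposition 5. By averaging, we can fix its random bits so that, with probability at least $1/2$ over the graph, it covers $\{u^*,v^*\}$ and costs at most $B$. The tests are now fixed. Remove all right vertices from the buckets, which can only lower the cost.

*Removing overloaded vertices.* The *load* of $(v,S)$ is the sum of $f(v,S)+g(v,S)$ over all tests. Call $(v,S)$ *overloaded* if its load exceeds $20B/n$.

Given $v^*$, the neighborhoods of the other $n-1$ left vertices are independent of the identity of $u^*$. If their total load is at most $B$, fewer than $n/20$ of them are overloaded. Thus the probability that the cost is at most $B$ and $u^*$ is overloaded is at most $1/10$. By symmetry, the same holds for $v^*$.

Set all test functions to zero on overloaded arguments. The modified tests cover the pair and cost at most $B$ with probability at least $3/10$.

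*Bounding the bucket means.* For a modified test, put $\bar f(S)=\frac1n\sum_vf(v,S)$, and define $\bar g$ likewise. Let $x$ and $y$ be their means and $\gamma=\sqrt{xy}$. The two buckets have expected sizes $nx$ and $ny$. Since every load is now at most $20B/n$,

$$\sum_{\text{tests}}(nx+ny)\le20B.\tag{5.2}$$

Call a bucket *large* if its expected size is at least $\ln^2n$. By (5.2), there are at most $20n^2$ large buckets. Replacing $N(v^*)$ by an independent $\pi$-random set changes each bucket size by at most one and makes it a sum of independent indicators. By (2.3), with probability $1-o(1)$ every large bucket has at least a quarter of its expected size.

Some outcome has both this property and cost at most $B$. It follows that $\sum n^2xy\le16B$ over the tests with two large buckets. Every other test satisfies $n^2xy\le(nx+ny)\ln^2n$. Together with (5.2), this gives

$$\sum_{\text{tests}}(n\gamma+n^2\gamma^2)=O(B\log^2m).\tag{5.3}$$

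*Bounding the probability of covering the pair.* Since $(u^*,v^*)$ is uniform, a test covers the pair with probability at most $\frac{2n}{n-1}\mathbb E\,\bar f(S)\bar g(S')$. Tests with $\gamma=0$ contribute nothing. For the others, apply Proposition 4 and the inequality $\gamma\ln(1/\gamma)\le\gamma\ln n+1/n$. Using $\rho/\pi\ge1$ and (5.3), we obtain

$$\frac3{10}\le4\sum_{\text{tests}}\Big(\gamma^2+\frac\rho\pi\big(\gamma^2\ln n+\frac\gamma n\big)+\rho^2\gamma\Big)=O(B\log^2m)\Big(\frac{\rho\ln n}{\pi n^2}+\frac{\rho^2}n\Big).$$

By (5.1),

$$\frac\rho{\pi n^2}=\frac{2t}{\mu n^2}=\frac{2\ln m}Z,\qquad\frac{\rho^2}n=\frac{4t^2}{nd^2}=\frac{4\ln^2m}Z.$$

Hence $3/10=O(B\log^4m/Z)$, which proves the theorem. □

## 6 CONCLUSION

Two vertex samples and one degree comparison suffice to approximate the CN moments of order $2\le p\le4+2\sqrt2$ in near-linear time. They also estimate all individual counts with error measured against the corresponding norm. Among bucketing schemes, the resulting trade-off between threshold and cost is optimal up to logarithmic factors whenever its third term polynomially dominates.

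Our lower bound concerns covering pairs in this restricted model. It does not exclude faster algorithms based on algebraic cancellation or more adaptive access to the graph, and it is not a lower bound for estimating $F_p$ by arbitrary means. The graphs of Section 5.3 with $\kappa=0$ are natural instances on which to test such methods. We also leave open whether $5$ is the limit for nonnegative matrix products, and how the algorithms perform on real networks.
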